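# EQUALLY SPACED GROUP EFFECTS CAN SLOW MAXIMUM LIKELIHOOD TO THE CUBE-ROOT RATE IN MIXTURE REGRESSION WITH SYMMETRIC UNIMODAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study maximum likelihood in a $k$-group mixture regression with known covariate-dependent proportions and an unknown bounded, symmetric, unimodal error density. Under regularity and tail conditions that admit normal and Student errors, and a Diophantine condition on the group effects, we find the limit of the profile log-likelihood on the scale $n^{-1/3}$. It is the usual information quadratic plus a deterministic term that acts only through integer relations among the group effects. For almost every vector of effects this term vanishes, and the estimator converges polynomially faster than $n^{-1/3}$. For three equally spaced effects, with rare outer groups whose proportions are unequal and nearly constant, the rate is exactly $n^{-1/3}$, although the efficient information is positive definite. The likelihood ratio statistic for the true hypothesis of equal spacing then grows like $n^{1/3}$. For almost every vector of effects, we also obtain the limit law of the density estimator at almost every point.

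**Key words and phrases:** Cube-root asymptotics, isotonic regression, mixture model, profile likelihood, resonance, unimodal density.

## 1 Introduction

In subgroup analysis, a response is often modelled by a linear regression whose intercept depends on an unobserved group. Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$, with conditional density

$$p_{\theta,f}(y\mid x)=\sum_{j=1}^k\delta_j(x)f(y-\beta^Tx-\alpha_j),\qquad \theta=(\beta,\alpha).\tag{1}$$

The proportions $\delta_j(x)$ are known, and $f$ is an unknown symmetric unimodal density. The true parameters are $(\theta_0,f_0)$.

Symmetric location mixtures were studied by Bordes et al. (2006), Hunter et al. (2007) and Butucea and Vandekerkhove (2014), who used minimum contrast estimators. Balabdaoui and Doss (2018) and Pu and Arias-Castro (2017) added shape constraints. Joint maximum likelihood in (1) was proposed in the manuscript *Semiparametric mixture regression under a symmetric unimodal error distribution* (2018), which we call SMR. It asserts that the estimator of $\theta$ is efficient. However, its conditions require a log-likelihood that is Lipschitz in $\theta$, which fails for the step functions over which it maximizes. So SMR does not determine how the estimator behaves.

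Such problems are difficult because $\theta$ sits inside a nonsmooth nuisance estimate. Entropy arguments give $\theta$ the rate of the nuisance parameter, here $n^{-1/3}$, and this is normally regarded as a crude bound. See Murphy et al. (1999), Balabdaoui and Groeneboom (2020) and Laha (2021) for related models.

We show that in (1), whether this bound is sharp depends on the arithmetic of $\alpha_0$. Call $\alpha_0$ *resonant* if the lattice

$$\mathcal M=\Big\{\mathbf m\in\mathbb Z^k:\ \sum_j m_j=0,\ \mathbf m^T\alpha_0=0\Big\}$$

is not $\{0\}$. The simplest case is $\alpha_{01}-2\alpha_{02}+\alpha_{03}=0$. When the groups are genotypes, as in Lander and Botstein (1989), this is the hypothesis of no dominance.

Fitting $f$ raises the log-likelihood by an amount of order $n^{1/3}$. Moving $\theta$ by $n^{-1/3}$ costs the same order. Under the conditions of Section 3, we prove that the leading term of the gain is unchanged by moves that preserve the relations in $\mathcal M$. We then prove, for an open set of proportions, that breaking equal spacing gains more than it costs. In that case the likelihood repels the estimator from the truth.

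Section 2 defines the estimator and a limiting system of convex minorants. Section 3 states the results, Section 4 gives an example, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 The method

Let $\mathcal F$ be the set of upper semicontinuous densities that are symmetric and unimodal about $0$ and bounded by a constant $M$. SMR also assumes a uniform bound; without one the likelihood is infinite. Put

$$pl_n(\theta)=\max_{f\in\mathcal F}\sum_{i=1}^n\log p_{\theta,f}(y_i\mid x_i).$$

Let $\hat f_\theta$ be any maximizer, let $\hat\theta_n$ be any maximizer of $pl_n$ over a compact set $\Theta$, and let $\hat f_n=\hat f_{\hat\theta_n}$. The maxima exist by Helly's selection theorem. Write $P$ and $P_n$ for the true and empirical measures, and $Z=y-\beta^Tx$.

**Lemma 1.** *For each $\theta$ there is $\mu\in[0,1/M]$, equal to zero unless $\hat f_\theta(0)=M$, such that*

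$$\mathsf H(t)=2(1-M\mu)t+\mu-P_n\frac{\sum_j\delta_j(x)1(|Z-\alpha_j|\le t)}{p_{\theta,\hat f_\theta}},\qquad t\ge0,$$

*is nonnegative and vanishes almost everywhere for the measure $\varrho$ given by $\varrho[t,\infty)=\hat f_\theta(t)$.*

### 2.1 The limiting system

Put $N=n^{1/3}$ and $\theta=\theta_0+h/N$, where $h=(h_\beta,h_1,\dots,h_k)$. Define

$$g_0(z\mid x)=\sum_j\delta_j(x)f_0(z-\alpha_{0j}),\qquad \sigma_s=\dot f_0(s)/f_0(s)^{1/2},$$

$$B_{jl}(z)=\{f_0(z-\alpha_{0j})f_0(z-\alpha_{0l})\}^{1/2}\,E\frac{\delta_j(x)\delta_l(x)}{g_0(z\mid x)}.$$

Let $\Gamma$ be the additive group generated by the differences $\alpha_{0j}-\alpha_{0l}$. It may be dense in $\mathbb R$. Let $\|\gamma\|$ be the least number of such differences with sum $\gamma$.

Fix $t$ with $2t\notin\Gamma$. The points of $t+\Gamma$ are *sites*, and $s,s'$ are *neighbours* if $\|s-s'\|=1$. A *field* is a family of functions $D_s(u)$, $u\in\mathbb R$, indexed by the sites and extended by $D_{-s}(u)=D_s(-u)$. It represents the scaled error of the fitted density at $s+u/N$. Set

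$$(K^hD)_s(u)=\sum_{j,l}\{B_{jl}(s+\alpha_{0j})+B_{jl}(-s+\alpha_{0l})\}\,D_{s+\alpha_{0j}-\alpha_{0l}}(u+h_j-h_l).\tag{2}$$

Let $\mathbb B_z$ be independent two-sided Brownian motions in $\mathbb R^k$ with covariance matrices $B(z)$, and set

$$W_s(u)=\sum_j\{\mathbb B_{s+\alpha_{0j},j}(u+h_j)-\mathbb B_{-s+\alpha_{0j},j}(-u+h_j)\}.\tag{3}$$

The noise $dW$ has covariance operator $K^h$.

Call $D_s$ *admissible* if $\phi_s(u)=u+D_s(u)/\sigma_s$ is nondecreasing. Call $H_s$ *complementary* to $D_s$ if $\sigma_sH_s\ge0$ and $\int|H_s|\,d\phi_s=0$. The limiting system asks for an admissible $D$ and a complementary $H$ with

$$dH_s=dW_s-(K^hD)_s\,du\qquad\text{at every site}.\tag{4}$$

A finite system of mutually dependent convex minorants was found for competing risks by Groeneboom et al. (2008). Groeneboom and Jongbloed (2025) observed that interaction between shifted points is of leading order in uniform deconvolution.

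For the stationary solution $\mathbb D=\mathbb D^h$ of (4), define the *excess likelihood*

$$\mathcal E(h)=\int_0^\infty E\Big\{\int_0^1\mathbb D_t\,dW_t-\tfrac12\mathbb D_t(0)(K^h\mathbb D)_t(0)\Big\}dt.\tag{5}$$

Admissible functions have locally bounded variation, so the inner integral is defined pathwise.

Finally, let $\dot l(z,x)$ be the score for $\theta$. For an even function $v$, with squared norm $\int_0^\infty v^2$, let

$$Av(z,x)=\sum_j\delta_j(x)(f_0^{1/2}v)(z-\alpha_{0j})/g_0(z\mid x)\in L_2(P).$$

Then $K=A^*A$ is the operator (2) acting on fields that are constant in $u$. The efficient score and information are

$$\tilde l=\dot l-AK^{-1}A^*\dot l,\qquad \tilde I=P\tilde l\tilde l^T.$$

## 3 Theoretical results

We work under four conditions.

**Condition 1.** $\Theta$ is compact, $\theta_0$ is an interior point, and $f_0(0)<M$.

**Condition 2.** The covariate is bounded, the $\delta_j$ are bounded away from zero, and the $d+k$ components of $(x,\delta(x))$ are linearly independent in $L_2(P)$.

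**Condition 3.** The density $f_0$ is positive, symmetric and twice continuously differentiable. The function $\psi=-\dot f_0/f_0$ is positive on $(0,\infty)$ and satisfies $|\dot\psi|\le C(1+\psi^2)$, and $\psi(t)\ge t^C$ for small $t>0$. As $t\to\infty$, $\psi(t)\sim b_0t^r$ with $b_0>0$, $r\ge-1$ and $r\ne0$. If $r=-1$, then $b_0>1$.

**Condition 4.** The $\alpha_{0j}$ are distinct, and $|\gamma|\ge C^{-1}\|\gamma\|^{-C}$ for all nonzero $\gamma\in\Gamma$.

Condition 3 covers normal, Student and Cauchy errors, and exponential power errors with shape at least 2. It excludes exactly exponential tails. Condition 4 holds for almost every $\alpha_0$, by the Borel–Cantelli lemma. It also holds for distinct effects with commensurable differences, and hence for any two distinct effects.

**Proposition 1.** *Assume Conditions 1–4.*

*(i) System (4) has a unique solution that is jointly stationary with the increments of $W$ and satisfies $\sup_sE\mathbb D_s(0)^2<\infty$.*

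*(ii) The function $\mathcal E$ is bounded. Moreover, $\mathcal E(h)=\mathcal E(h')$ whenever $\sum_jm_j(h_j-h_j')=0$ for all $\mathbf m\in\mathcal M$.*

*(iii) $K$ is invertible and $\tilde I$ is positive definite.*

Put

$$\Phi(h)=\mathcal E(h)-\mathcal E(0)-\tfrac12h^T\tilde Ih.$$

**Theorem 1.** *Under Conditions 1–4, $\Phi$ is continuous, and there is $c>0$ such that, uniformly for $h$ in bounded sets,*

$$n^{-1/3}\{pl_n(\theta_0+n^{-1/3}h)-pl_n(\theta_0)\}=\Phi(h)+O_p(n^{-c}).$$

**Theorem 2.** *Under Conditions 1–4, the distance from $n^{1/3}(\hat\theta_n-\theta_0)$ to the compact set $\arg\max\Phi$ tends to zero in probability. If $\alpha_0$ is not resonant, then $\hat\theta_n-\theta_0=O_p(n^{-1/3-c})$ for some $c>0$.*

The next theorem shows that $\arg\max\Phi$ need not contain the origin.

**Theorem 3.** *Let $k=3$ and $\alpha_{02}-\alpha_{01}=\alpha_{03}-\alpha_{02}=\gamma_0>0$. Let $f_0$ satisfy Condition 3, and let $\pi_1\ne\pi_3$ be positive numbers. There is $\epsilon_0>0$, depending only on $f_0,\gamma_0,\pi_1,\pi_3$, with the following property. Suppose that Conditions 1 and 2 hold and that, for some $0<\epsilon\le\epsilon_0$,*

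$$|\delta_j(x)/\epsilon-\pi_j|\le\epsilon_0\qquad\text{for } j=1,3\text{ and all }x.$$

*Then $\max\Phi>0$, and there are constants $0<c_1<c_2<\infty$ such that*

$$\mathrm{pr}\big(c_1\le n^{1/3}|\hat\alpha_{n1}-2\hat\alpha_{n2}+\hat\alpha_{n3}|\le c_2\big)\to1.$$

*Furthermore, in probability,*

$$n^{-1/3}\Big\{\max_\Theta pl_n-\max_{\Theta\cap\{\alpha_1-2\alpha_2+\alpha_3=0\}}pl_n\Big\}\to\max\Phi .$$

The same analysis gives the limit of the density estimator.

**Theorem 4.** *Assume Conditions 1–4, and let $\alpha_0$ be nonresonant. For almost every $t$,*

$$n^{1/3}\{\hat f_n(t)-f_0(t)\}\to f_0(t)^{1/2}\,\mathbb D_t(0)\quad\text{in distribution},$$

*where $\mathbb D$ solves (4) with $h=0$.*

For $k=1$ this is $\{2|\dot f_0(t)|f_0(t)\}^{1/3}$ times a Chernoff variable, as in SMR. For $k\ge2$ the limit involves the off-diagonal part of $K$, which is lost if the posterior membership weights are treated as fixed.

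## 4 An example

Take standard normal errors and $x$ uniform on $[0,1]$. For a sufficiently small fixed $\epsilon>0$, let

$$\delta_1(x)=\epsilon(1+\epsilon x^2),\qquad\delta_3(x)=\epsilon(2+\epsilon x^3),\qquad\delta_2=1-\delta_1-\delta_3.$$

Condition 2 holds, so least squares regression of $y$ on $(x,\delta(x))$ estimates $\theta_0$ at rate $n^{-1/2}$ for every $\alpha_0$.

If $\alpha_0=(-1,0,a)$, then for almost every $a$ the maximum likelihood error is $O_p(n^{-1/3-c})$ for some $c>0$. At $a=1$ it is of exact order $n^{-1/3}$. At that point, a likelihood ratio test of equal spacing with any critical value $o(n^{1/3})$ rejects the true hypothesis with probability tending to one.

Informally, the reason is as follows. A step of $\hat f_\theta$ near $s$ interacts with the fit near $s+1$ in two ways, through groups $(1,2)$ and through groups $(2,3)$. Interaction lowers the attainable likelihood by an amount quadratic in its strength. At equal spacing the two interactions are aligned and reinforce each other. Displacing the effects by about one step length reduces the cross term.

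## 5 Discussion

Theorem 1 reduces the question of a cube-root error, for any $k$, to whether a deterministic function is maximized at the origin. We have answered it in the absence of resonance and in the setting of Theorem 3. We do not know whether equal spacing repels the estimator for all proportions, nor the sign of the effect of longer integer relations. We have not determined the exact rate in the nonresonant case. Exactly exponential tails and estimated proportions are outside our results.

## A Appendix

The letters $c,C$ denote positive constants that may change from line to line. Put

$$\Sigma(s)=\{f_0(s)(1+|s|)^{2r}\}^{1/3}.$$

This function is bounded and integrable, and $|\sigma_s|^{2/3}\le C\Sigma(s)$.

### A.1 Proof of Lemma 1

Write $f=\int1_{[-t,t]}\,d\varrho(t)$. The log-likelihood is concave in $\varrho\ge0$, and the constraints are $\int2t\,d\varrho=1$ and $\int d\varrho\le M$. The optimal value is finite and concave in the two right-hand sides near $(1,M)$. Hence Lagrange multipliers $\mu'$ and $\mu\ge0$ exist.

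Adding an atom at $t$ shows that $\mathsf H(t)\ge0$, with $\mu'$ in place of $1-M\mu$. Rescaling $\varrho$ gives $\int\mathsf H\,d\varrho=0$, which reads $\mu'+M\mu=1$. Letting $t\to\infty$ gives $\mu'\ge0$. ∎

### A.2 Proof of Proposition 1

*Step 1: a weighted inequality.* We use exponential weights in the manner of Combes and Thomas (1973). Let the $v_s$ be elements of $L_2(\mathbb R)$, or jointly stationary square-integrable processes. In either case shifts are isometries, and

$$\sum_s(v_s,(K^hv)_s)=\sum_{z}\sum_{j,l}B_{jl}(z)\big(v_{z-\alpha_{0j}}(\cdot-h_j),\,v_{z-\alpha_{0l}}(\cdot-h_l)\big),\tag{A.1}$$

where $z$ runs over $\pm t+\alpha_{01}+\Gamma$. By Condition 2, $B(z)$ dominates $c$ times the diagonal matrix with entries $f_0(z-\alpha_{0j})/\max_lf_0(z-\alpha_{0l})$. At $z=|s|+\max_j\alpha_{0j}$, the entry belonging to $s$ equals one. So (A.1) is at least $c\sum_s\|v_s\|^2$.

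Let $\upsilon(s)=-\log f_0(|s|\vee t_0)$ and

$$w_s=\exp\{-\kappa\|s-t\|-\tfrac34|\upsilon(s)-\upsilon(t)|\}.$$

For neighbours $s,s'$, put $\Delta=|\log f_0(s)-\log f_0(s')|$. Their coefficient in $K^h$ is at most $Ce^{-\Delta/2}$. Conjugating by $w^{1/2}$ and symmetrizing changes it by at most

$$Ce^{-\Delta/2}\big[\cosh\{\kappa/2+\tfrac38|\upsilon(s)-\upsilon(s')|\}-1\big].$$

This is uniformly small when $t_0$ is large and $\kappa$ is small. Indeed, if $r<0$, then $|\upsilon(s)-\upsilon(s')|$ is uniformly small. If $r>0$, it is at most $\Delta$, and it vanishes unless $\Delta$ is large. Consequently, uniformly in $t$ and $h$,

$$\sum w_s(v_s,(K^hv)_s)\ge c\sum w_s\|v_s\|^2,\qquad\sum w_s\|(K^hv)_s\|^2\le C\sum w_s\|v_s\|^2.\tag{A.2}$$

For small $\varsigma>0$, the operator $1-\varsigma K^h$ is therefore a strict contraction in both the weighted and the unweighted norm. Since $\Gamma$ has polynomial growth, we also have $\sum_sw_s\Sigma(s)\le C\Sigma(t)$.

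*Step 2: one site.* Let $W$ be a Brownian motion. All processes in this step are jointly stationary with its increments. If $D$ is admissible, its variation on $[0,T]$ is at most $|D(0)|+|D(T)|+2|\sigma_s|T$. Integration by parts with $T=|\sigma_s|^{-2/3}$ gives, for $W$ of bounded variance,

$$\Big|E\int_0^1D\,dW\Big|\le C\{ED(0)^2+|\sigma_s|^{2/3}\}.\tag{A.3}$$

Suppose that $H$ is complementary to $D$, that $dH=dW-Y\,du$, and that $D'$ is admissible, with $D,D',Y$ square integrable. Then

$$\int_0^T(D'-D)\,dH=[(D'-D)H]_0^T-\sigma_s\int_0^TH\,d\phi'\le[(D'-D)H]_0^T=O_p(1).$$

Dividing by $T$ and using the ergodic theorem gives

$$E\int_0^1(D'-D)\,dW\le E\{(D'-D)Y\}(0).\tag{A.4}$$

Let $v$ be square integrable. Take the greatest convex minorant of $\sigma_su^2/2+W(u)+\int_0^uv$, or the least concave majorant if $\sigma_s<0$. Denote its slope minus $\sigma_su$ by $D=\mathcal I_s(W,v)$. The gap $H$ is stationary and complementary to $D$, and $dH=dW+(v-D)du$. The max–min formula for the slope and the maximal ergodic theorem show that $D$ is square integrable. Applying (A.4) twice gives

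$$\|\mathcal I_s(W,v)-\mathcal I_s(W,v')\|\le\|v-v'\|.\tag{A.5}$$

By Brownian scaling, $\mathcal I_s(W,0)(0)$ is a Chernoff variable times $(4|\sigma_s|\operatorname{var}W)^{1/3}$, where $\operatorname{var}W$ is the variance per unit time.

*Step 3: existence and uniqueness.* As in Lions and Stampacchia (1967), start from zero and iterate

$$D_s\mapsto\mathcal I_s\big(\varsigma W_s,(D-\varsigma K^hD)_s\big).$$

By Step 1 and (A.5), this is a contraction. Its fixed point solves (4) and satisfies

$$E\mathbb D_t(0)^2\le C\sum_sw_s\Sigma(s)\le C\Sigma(t).\tag{A.6}$$

For two solutions with difference $\Delta$, (A.4) gives $E\Delta_s(K^h\Delta)_s\le0$ at each site. Then (A.2) gives $\Delta=0$. This proves (i).

We record two further properties. Stationarity of $H$ gives $E(K^h\mathbb D)_s=0$, and hence $E\mathbb D=0$. Also, isotonic regression is nonexpansive in $L_2(\mathbb R)$. So every iterate is a $C$-Lipschitz function of the underlying white noise, for the norm $(\sum_s\int D_s^2)^{1/2}$. Gaussian concentration therefore applies to Lipschitz functionals of $\mathbb D$ on bounded intervals.

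*Step 4: proof of (ii).* Boundedness follows from (A.3) and (A.6). Under the hypothesis on $h-h'$, the rule

$$\iota(\mathbf m^T\alpha_0)=\sum_jm_j(h_j-h'_j)\qquad\Big(\sum_j m_j=0\Big)$$

defines a homomorphism on $\Gamma$. Shifting time by $\iota(s-t)$ at site $s$ turns $K^h$ into $K^{h'}$, both in (4) and in the covariance of the noise. It leaves the integrand of (5) unchanged.

*Step 5: proof of (iii).* The operator $K$ is bounded and coercive by Step 1. For a small fixed $\xi>0$, let

$$\vartheta_\theta(x)=\arg\sum_j\delta_j(x)e^{i\xi(\beta^Tx+\alpha_j)}.$$

On a ball containing $\Theta$, its gradient is $\xi(x,\delta(x))+O(\xi^2)$. Hence $E|\vartheta_\theta-\vartheta_{\theta_0}|\ge c\|\theta-\theta_0\|$.

For every even integrable $f$, the integral over $y$ of $\sin(\xi y-\vartheta_\theta)p_{\theta,f}$ is zero. With $p_0=p_{\theta_0,f_0}$ in place of $p_{\theta,f}$, its modulus is at least $c|\vartheta_\theta-\vartheta_{\theta_0}|$. Thus

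$$\|\theta-\theta_0\|\le C\,E\int|p_{\theta,f}-p_0|\,dy.\tag{A.7}$$

Differentiating along $(\theta_0+\epsilon h,\,f_0+\epsilon f_0^{1/2}v)$ gives $\|h\|\le CP|h^T\dot l+Av|$. So $\tilde I$ is positive definite. ∎

Below we put $b=-A^*(h^T\dot l)$ and $a=K^{-1}b=\varsigma\sum_{i\ge0}(1-\varsigma K)^ib$. Since $b_s^2\le C\|h\|^2\Sigma(s)$, Step 1 gives

$$h^T\tilde l=h^T\dot l+Aa,\qquad a_s^2\le C\|h\|^2\Sigma(s).\tag{A.8}$$

### A.3 Global bounds

Write $p=p_{\theta,\hat f_\theta}$ and $q=p_{\theta,f_0}$. For $J\subset\mathbb R$, let $1_J=1(Z\in J)$ and

$$\Lambda(J)=nP_n\{1_J\log(p/p_0)\}-nP\{1_J(p/p_0-1)\}.$$

Then $\Lambda$ is additive, and $\Lambda(\mathbb R)=pl_n(\theta)-nP_n\log p_0$.

**Lemma 2.** *There is a power $\ell$ of $\log n$ such that, for any given sequence $\tau\in[1/N,1]$, the following hold with probability tending to one.*

*(a) For all $\theta$ and all unions $J$ of at most $(\log n)^{2k}$ intervals with $P(1_Jp/p_0)\le\tau$,*
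$$\Lambda(J)\le\ell N\tau^{1/3}-cnP\big[1_J\{(p/p_0)^{1/2}-1\}^2\big].$$

*(b) If $\Lambda(\mathbb R)\ge0$, then $\|h\|\le\ell$.*

*(c) For $\|h\|\le\ell$ and all intervals $J$,*
$$n|(P_n-P)1_J\log(q/p_0)|\le N^{2/3},\qquad|nP\log(q/p_0)+\tfrac12NP(h^T\dot l)^2|\le N^{2/3}.$$

*(d) Let $e_n(v)=(v\log n/n)^{1/2}+\log n/n$. If $Q$ is the intersection of two half-spaces in $(y,x)$ and an orthant in $\delta(x)$, then $|(P_n-P)Q|\le Ce_n(PQ)$. Also, for all $\beta$, intervals $J$ and functions $F$,*
$$|(P_n-P)1_JF(Z,\delta(x))|\le Ce_n(P1_J)\,\|F\|_J.$$
*Here $\|F\|_J$ is the supremum plus the total variation on $J$ of $z\mapsto F(z,\cdot)\in C^k([\delta_*,1]^k)$, with $\delta_*=\inf_{j,x}\delta_j(x)$.*

*(e) For $\|h\|\le\ell$, the multiplier $\mu$ and the squared Hellinger distances from $p$ to $p_0$ and from $\hat f_\theta$ to $f_0$ are at most $C\ell^2/N^2$.*

*Proof.* (a) Outside $[-n^C,n^C]$ the true mass is at most $n^{-2}$, and with probability tending to one there are no data. That part of $J$ satisfies the inequality with $1$ in place of $\ell N\tau^{1/3}$. We may therefore assume $J\subset[-n^C,n^C]$.

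Put $\tilde p=p1_J+p_01_{J^c}$, with total mass $1+v$, and $\bar p=(\tilde p+p_0)/(2+v)$. Concavity of the logarithm gives

$$\tfrac12\Lambda(J)\le nP_n\log(\bar p/p_0)-cnv^2.$$

We bound the Hellinger bracketing entropy of the densities $\bar p$ at level $\epsilon$. Discretize $\theta$, $v$ and the endpoints of $J$ with mesh $\epsilon^2/n$. By unimodality, this costs $O(\epsilon^2)$ in $L_1$ bracket size. Split the intervals at $\alpha_j$. On each piece, $f(\cdot-\alpha_j)$ is monotone, and at distance $u$ from its higher end it is at most $\min(M,C\tau/u)$.

Cut each piece into $O(\log n)$ dyadic blocks. Monotone functions from $[0,1]$ to $[0,1]$ have $L_2$ bracketing entropy $O(1/\epsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). So the total entropy is at most $(\log n)^C\{\tau^{1/2}/\epsilon+\log(2/\epsilon)\}$.

Theorem 3.4.4 of that book and peeling show that, if the entropy integral up to $\epsilon_n$ is at most $n^{1/2}\epsilon_n^2$, then

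$$\sup_{\bar p}\{P_n\log(\bar p/p_0)+c\,\mathrm{hel}^2(\bar p,p_0)\}=O_p(\epsilon_n^2).$$

Here we can take $n\epsilon_n^2=(\log n)^CN\tau^{1/3}$. Since $\mathrm{hel}(\tilde p,p_0)\le C\{\mathrm{hel}(\bar p,p_0)+|v|\}$, part (a) follows.

(b) Use (a) with $\tau=1$, and then (A.7).

(c) The functions $1_J\log(q/p_0)$ have polynomial bracketing numbers and an envelope of $L_2$ norm $O(\ell/N)$. The first supremum is thus $O_p\{N^{1/2}(\log n)^C\}$. For the second claim, put $g=\log(q/p_0)$ and expand the identity $Pg=-P(e^g-1-g)$, using Condition 3.

(d) The first claim is the relative deviation inequality for Vapnik–Chervonenkis classes (Boucheron et al., 2005, Theorem 5.1). A $C^k$ function on the cube is a signed mixture of orthant indicators, with total mass bounded by a multiple of its norm. Integration by parts in $z$ then gives the second claim.

(e) By (c), $\Lambda(\mathbb R)\ge nP_n\log(q/p_0)\ge-CN\ell^2$. So (a) bounds $\mathrm{hel}(p,p_0)$, and hence $\mathrm{hel}(p,q)$. At $Z=t+\max_j\alpha_j$ with $t>0$, Condition 2 and unimodality give

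$$E(p^{1/2}-q^{1/2})^2\ge c\,\frac{\{\hat f_\theta(t)-f_0(t)\}^2}{\hat f_\theta(t)+f_0(t)}.$$

This bounds $\mathrm{hel}(\hat f_\theta,f_0)$.

If $\mu>0$, let $t_1$ be the least support point of $\varrho$. Then $\hat f_\theta=M>f_0(0)$ on $[0,t_1]$, so $t_1\le C\ell^2/N^2$. From $\mathsf H(t_1)=0$ we get $M\mu\le P_n(\min_j|Z-\alpha_j|\le t_1)$. Now apply (d). ∎

From here on we work on the event of Lemma 2, with $\|h\|\le\ell$.

### A.4 Local bounds

Fix a small $\nu>0$. Let $L=n^\eta$, where $\eta>0$ is chosen sufficiently small after $\nu$. The notation $\tilde O(X)$ means a quantity bounded by $L^CX$, with $C$ independent of $\eta$. Define

$$\rho(t)=N|\hat f_\theta(t)^{1/2}-f_0(t)^{1/2}|,$$

$$G_i=\{t:\ |t|\le L/i,\ \ |2t-\gamma|\ge i/L\text{ whenever }\|\gamma\|\le i\log^2n\}.$$

Suppose that $\rho\le\lambda$ on $G_i$, that $t\in G_{i+1}$, and that $\lambda,m\ge n^{\nu/25}$. Put

$$\varphi=f_0(t)^{1/2},\qquad\chi=\frac{\lambda}{N\varphi},\qquad R=\frac{\lambda m^5}{\varphi},\qquad S=\{s:w_s\ge m^{-6}\}.$$

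The local versions of the estimator and of the noise are

$$D_s(u)=Nf_0(s)^{-1/2}\{\hat f_\theta(s+u/N)-f_0(s)\}-\sigma_su,$$

$$H^n_s(u)=\operatorname{sgn}(\sigma_s)N^2f_0(s)^{1/2}\,\mathsf H(|s+u/N|),$$

$$\mathbb B^n_{z,j}(u)=N^2f_0(z-\alpha_{0j})^{1/2}(P_n-P)\frac{\delta_j(x)\{1(Z\le z+u/N)-1(Z\le z)\}}{g_0(z\mid x)}.$$

Define $W^n$ from $\mathbb B^n$ by (3). By Lemma 1, $D_s$ is admissible and $H_s^n$ is complementary to it, as long as $s+u/N$ does not change sign.

**Lemma 3.** *Assume in addition that $\chi\le m^{-25}$.*

*(a) At the sites of $S$ and their neighbours, $|D_s|\le C\lambda$ on $[-3R,3R]$. For $s\in S$ and $|u|\le2R$,*
$$[H_s^n]_0^u=[W_s^n]_0^u+b_su-\int_0^u(K^hD)_s+\tilde O(\chi m^{19}\lambda^2/\varphi).\tag{A.9}$$

*(b) Let $D'$ be admissible and obey the same bound as $D$, and let $H'$ be complementary to it. Suppose that, for $s\in S$ and $|u|\le2R$,*
$$H_s^n-H_s'=U_s+\tilde O(m^{-6}\lambda^2/\varphi),\qquad\text{where }\ \dot U_s=-\{K^h(D-D')\}_s.$$
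*Then*
$$\sum_{s\in S}w_s\int_{-R}^R(D_s-D_s')^2=\tilde O\{\lambda^3/(\varphi m)\}.$$

*Proof.* The sites in question lie within $C\log n$ steps of $t$. They satisfy $L^{-C}\le\psi(|s|)\le L^C$. Where $f_0\ge n^{-2}$ we have $\psi=o(\log n)$, so $f_0$ and $w$ change by a factor of at most $L$ between neighbours. With $x_s=f_0(s)^{1/2}/\varphi$, it follows that

$$x_s^{\pm1}=\tilde O(m^4),\qquad w_sx_s\le C,\qquad w_sx_s^{-2}=\tilde O(m^2).\tag{A.10}$$

(a) The windows $s+[-3R,3R]/N$ have length $6\chi m^5$ and lie in $G_i$. On them, both $f_0$ and $\hat f_\theta$ equal $f_0(s)\{1+\tilde O(\chi m^5)\}$. Also, $D_s$ differs from $N(\hat f_\theta-f_0)/f_0(s)^{1/2}$ by a Taylor remainder $\tilde O(\lambda\chi m^{14})$. This gives the bound on $D_s$.

Let $e$ be $\operatorname{sgn}(u)$ times the sum of those $\delta_j(x)$ for which $|Z-\alpha_j|$ lies between $|s|$ and $|s+u/N|$. By the definition of $\mathsf H$,

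$$[H^n_s]_0^u=N^2f_0(s)^{1/2}\Big\{(P_n-P)\frac ep+E\!\int e\,\frac{p_0-q}p\,dy-E\!\int e\,\frac{p-q}p\,dy+\frac{2M\mu u}N\Big\}.$$

Near each $z=\pm s+\alpha_{0j}$, replace the denominators by $g_0(z\mid x)$. The relative error is $\tilde O(\chi m^5)$, and by monotonicity this also holds in the norm $\|\cdot\|_J$.

The first three terms become the three main terms of (A.9). For the first, the error is $\tilde O(R\chi m^5)$ by Lemma 2(d). For the second, Taylor expansion gives the same error. For the third it is $\tilde O(R\lambda\chi m^{14})$. The last term is $\tilde O(R/N)$ by Lemma 2(e). This proves (A.9).

(b) We use a cutoff energy estimate of Caccioppoli type. Write $\Delta=D-D'$, and let $\omega$ bound the error in the hypothesis.

Every interval of length $C\lambda/|\sigma_s|\le R$ carries positive mass for both $d\phi_s$ and $d\phi_s'$. It thus contains a zero of $H^n_s$ and a zero of $H'_s$. Their difference takes both signs there, in the weak sense, so

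$$|U_s|\le\omega+C\lambda^2/|\sigma_s|.$$

Let $\zeta$ equal one on $[-R,R]$, vanish outside $[-2R,2R]$, and be linear in between. Complementarity gives $\int\zeta^2(H_s^n-H_s')\,d\Delta_s\le0$. The variation of $\Delta_s$ is $O(|\sigma_s|R)$. Integrating by parts, we obtain

$$\int\zeta^2\Delta_s(K^h\Delta)_s\le C\omega|\sigma_s|R+\frac2R\int\zeta|\Delta_sU_s|.$$

Now $\zeta(K^h\Delta)_s$ differs from $\{K^h(\zeta\Delta1_S)\}_s$ by $O(\lambda\ell/R)$. There is a further $O(\lambda)$ if $s$ has a neighbour outside $S$, and in that case $w_s=\tilde O(m^{-6})$. Multiply by $w_s$, sum, and use (A.2) and the Cauchy–Schwarz inequality:

$$\sum_Sw_s\int\zeta^2\Delta_s^2\le L^C\Big[\sum_Sw_s\Big\{\omega|\sigma_s|R+\frac{\omega^2+\lambda^4/\sigma_s^2+\lambda^2}R\Big\}+m^{-6}\lambda^2R\Big].$$

By (A.10), the right side is $\tilde O\{\lambda^3/(\varphi m)\}$. ∎

**Lemma 4.** *There is $i_0$, depending only on $\nu$, such that $\rho\le n^\nu$ on $G_{i_0}$ for all large $n$.*

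*Proof.* We have $\rho\le NM^{1/2}$ everywhere. Put $m=n^{\nu/25}$. It suffices to show that if $\rho\le\lambda$ on $G_i$ and $\lambda\ge m^{25}$, then $\rho\le\lambda m^{-1/4}$ on $G_{i+1}$. Let $t\in G_{i+1}$.

First suppose $\chi>m^{-25}$. By monotonicity, $\rho\ge\rho(t)/2$ on an interval of length $L^{-C}\min\{1,\rho(t)/(N\varphi)\}$. Lemma 2(e) gives $\int\rho^2\le C\ell^2$. Since $N\varphi<\lambda m^{25}\le\lambda^2$, we get $\rho(t)=\tilde O(\lambda^{2/3})$, which is enough.

Now suppose $\chi\le m^{-25}$. By Lemma 2(d), the terms $W^n_s$ and $b_su$ in (A.9) are $\tilde O(R)$, and $R\le m^{-20}\lambda^2/\varphi$. So Lemma 3(b) applies with $D'=H'=0$. Admissibility gives $\int_{-R}^RD_t^2\ge c|D_t(0)|^3/|\sigma_t|$. Therefore $\rho(t)^3\le|D_t(0)|^3=\tilde O(\lambda^3/m)$. ∎

### A.5 Proof of Theorem 1

We prove the expansion uniformly over $\|h\|\le\ell$. Take

$$\lambda=n^\nu,\qquad m=\lambda^4,\qquad T=\lambda^{20},\qquad\mathcal T=\{t\in G_{i_0+1}:f_0(t)\ge1/L\}.$$

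For small $\nu$, Lemma 3 applies at every $t\in\mathcal T$, and $R=\lambda^{21}/\varphi$. Exponents in $\lambda^C$ below do not depend on $\nu$.

*Step 1: coupling.* Fix $t\in\mathcal T$ and $h^*$ with $\|h^*\|\le\ell$. Consider the processes $\mathbb B_z^n$ at $h^*$, for $z=\pm s+\alpha_{0j}$ with $s\in S$, on $[-3R,3R]$. Distinct $z$ have disjoint windows, by Condition 4 and the definition of $G_i$.

Evaluate these processes on a grid of mesh $\lambda^{-50}$. The result is a sum of independent centred vectors of dimension at most $\lambda^C$. Their third absolute moments sum to at most $\lambda^C/N$. The covariance of the sum is within $\lambda^C/N$ of that of the corresponding values of $\mathbb B_z$.

Yurinskii's theorem (Pollard, 2002, Chapter 10) couples such a sum to a Gaussian vector with the same covariance. The distance exceeds $3\epsilon$ with probability at most $Cv(1+|\log v|)$, where $v$ is $\epsilon^{-3}$ times the dimension times the sum of third moments. Lemma 2(d) controls the oscillation between grid points and the effect of changing $h$ by $\lambda^{-50}$.

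Hence, outside a further event of probability at most $N^{-1/2}$, on which we say that $t$ *fails*,

$$\sup|\mathbb B^n_z-\mathbb B_z|=\tilde O(\lambda^{-25})\qquad\text{for all }\|h-h^*\|\le\lambda^{-50}.$$

Let $\mathbb D$, $a$ and $\tilde l$-terms below be taken at $h^*$. By Gaussian concentration, we may include in the failure event the exceptions to three further statements:

- $\mathbb D_s=\tilde O(1)$ on the windows. This follows from concentration of integrals over unit intervals, together with admissibility.
- The Brownian motions obey their usual moduli of continuity, up to logarithmic factors.
- The averages over $[0,T]$ of the shifted processes $\mathbb D_s$ used below, and of their pairwise products, are within $\tilde O(T^{-1/2})$ of their means. For products, polarize and use concentration of $L_2$ norms.

Apply Lemma 3(b) with $D'=\mathbb D+a$ and with $H'$ from (4). Since $Ka=b$, the error in its hypothesis is $\tilde O(\lambda^{-25})$, whereas $\tilde O(\lambda^{-22})$ is allowed. For $s=t$ and its neighbours, we get

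$$\int_{-R}^R(D_s-\mathbb D_s-a_s)^2=\tilde O(1/\lambda).\tag{A.11}$$

*Step 2: one window.* Let $z=t+\alpha_{01}$, $J=(z,z+T/N]$ and $\Psi(v)=v-1-\log v$. Write $\mathbb D^j(u)=\mathbb D_{z-\alpha_{0j}}(u-h^*_j)$, and put

$$\mathcal N(z)=\sum_jE\int_0^1\mathbb D^j\,d\mathbb B_{z,j},\qquad\mathcal Q(z)=\sum_{j,l}B_{jl}(z)E\,\mathbb D^j(0)\mathbb D^l(0).$$

Also put $[F]_z=E\{F(z,x)^2g_0(z\mid x)\}$. If $t$ does not fail, then up to errors $\tilde O(\lambda^{-1/2})$,

$$\frac nT(P_n-P)1_J\log(p/q)=\mathcal N(z),\tag{A.12}$$

$$\frac nTP1_J\Psi(p/p_0)=\tfrac12\mathcal Q(z)+\tfrac12[h^{*T}\tilde l]_z,\qquad\frac nTP_n1_J\Psi(q/p)=\tfrac12\mathcal Q(z)+\tfrac12[Aa]_z,\tag{A.13}$$

$$\frac nT\int_t^{t+T/N}\mathsf H\,|\dot f_0|=E\int_0^1\mathbb D_t\,dW_t-E\,\mathbb D_t(0)(K^{h^*}\mathbb D)_t(0)\qquad(t>0).\tag{A.14}$$

To prove these, note that at $Z=z+u/N\in J$,

$$N\log\frac pq=\sum_j\frac{\delta_j(x)f_0(z-\alpha_{0j})^{1/2}}{g_0(z\mid x)}D_{z-\alpha_{0j}}(u-h_j)+O(\lambda^C/N).$$

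The remainder has the same bound in the norm $\|\cdot\|_J$. Also, $N\log(q/p_0)=h^T\dot l(z,x)+O(\lambda^C/N)$.

For (A.13), expand $\Psi$ to second order and use (A.8), (A.11) and $E\mathbb D=0$. In its second formula, Lemma 2(d) lets us replace $P_n$ by $P$ at a cost $O(\lambda^C/N)$.

By the same lemma, the left side of (A.12) equals

$$T^{-1}\sum_j\int_0^TD_{z-\alpha_{0j}}(u-h_j)\,d\mathbb B^n_{z,j}(u)+O(\lambda^C/N).$$

The integrands have variation $O(T)$. So replacing $\mathbb B^n$ by the linear interpolant of $\mathbb B$ with mesh $1/\lambda$ costs $\tilde O(\lambda^{-1/2})$. The derivative of this interpolant has $L_2[0,T]$ norm $\tilde O\{(\lambda T)^{1/2}\}$. By (A.11), we may then replace $D$ by $\mathbb D+a$. The constant $a$ contributes $\tilde O(T^{-1/2})$.

What remains is $T^{-1}$ times an inner product of two Lipschitz functions of the white noise. By polarization and concentration, it is within $\tilde O\{(\lambda/T)^{1/2}\}$ of its mean; we add the exception to the failure event. Undoing the interpolation in the mean proves (A.12).

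The left side of (A.14) is $T^{-1}\sigma_t\int_0^TH_t^n\,du+O(\lambda^C/N)$. Complementarity gives $\sigma_t\int H^n_t\,du=-\int H^n_t\,dD_t$. Insert (A.9) and integrate by parts. The function $H_t^n$ has zeros at spacing $\tilde O(\lambda)$, so it is $\tilde O(\lambda^2)$, and the boundary terms are $\tilde O(\lambda^3)$. We are left with

$$T^{-1}\int_0^TD_t\,\big[dW_t-\{K^h(D-a)\}_t\,du\big],$$

which is treated as above.

If $t$ fails, Lemmas 2(d) and 3(a) still bound all these left sides by $\lambda^C$.

*Step 3: summation.* Let $t$ run over the points of $\mathcal T$ in a grid of mesh $T/N$. By Markov's inequality, the fraction of failing points exceeds $N^{-1/4}$ with probability at most $N^{-1/4}$. A $\lambda^{-50}$-net of values $h^*$ has $\tilde O(\lambda^{50(d+k)})=o(N^{1/4})$ elements when $\nu$ is small. So, with probability tending to one, the failing windows are negligible for all net points at once.

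The average of a Riemann sum over the offset of its grid equals the integral. For each $h^*$ we can therefore choose a deterministic offset for which a given sum is at most its integral, or at least its integral. We use one grid for the upper bound and another for the lower bound.

By (A.3), (A.6) and (A.8), the right sides of (A.12)–(A.14) are bounded by $C\ell^2\sum_j\Sigma(z-\alpha_{0j})$. Their integrals over $t\notin\mathcal T$ are thus $O(L^{-c})$. Regrouping the pairs $(z,j)$ according to $t=|z-\alpha_{0j}|$ gives

$$\int_{\mathbb R}\mathcal N=\int_0^\infty E\int_0^1\mathbb D_t\,dW_t\,dt,\qquad\int_{\mathbb R}\mathcal Q=\int_0^\infty E\,\mathbb D_t(0)(K^{h^*}\mathbb D)_t(0)\,dt.$$

In particular, $\mathcal E(h^*)=\int(\mathcal N-\mathcal Q/2)$.

For the upper bound, let $J_0$ be the complement of the union of the windows $J$. It consists of at most $(\log n)^{2k}$ intervals. By Lemma 2(e), its mass under $p$ is at most $L^{-c}$. Lemma 2(a) then gives $\Lambda(J_0)\le NL^{-c}$. On each window,

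$$\Lambda(J)=n(P_n-P)1_J\{\log(p/q)+\log(q/p_0)\}-nP1_J\Psi(p/p_0).$$

Sum these, and apply Lemma 2(c) to the component intervals of $J_0^c$. We obtain

$$\Lambda(\mathbb R)/N\le\mathcal E(h^*)-\tfrac12h^{*T}\tilde Ih^*+L^{-c}.$$

For the lower bound, use the identity

$$\Lambda(\mathbb R)=nP_n\log(q/p_0)+nP_n\Psi(q/p)+n\{1-P_n(q/p)\}.$$

Integrating the formula for $\mathsf H$ against $|\dot f_0|$ gives

$$1-P_n(q/p)=\mu\{M-f_0(0)\}+\int_0^\infty\mathsf H|\dot f_0|.$$

Since $\Psi$, $\mathsf H$ and $\mu$ are nonnegative, we may discard their contributions outside the windows. Lemma 2(c), (A.13) and (A.14) give

$$\Lambda(\mathbb R)/N\ge-\tfrac12P(h^{*T}\dot l)^2+\tfrac12\int\mathcal Q+\tfrac12P(Aa)^2+\int(\mathcal N-\mathcal Q)-L^{-c}.$$

This matches the upper bound, because $P(h^{*T}\dot l)^2-P(Aa)^2=h^{*T}\tilde Ih^*$.

Both bounds hold for every $h$ within $\lambda^{-50}$ of $h^*$, and $h^*$ was arbitrary. Apply them to two values of $h^*$ at distance at most $\lambda^{-50}$. The two values of $\Phi$ then differ by at most $2L^{-c}$. This proves continuity and lets us replace $h^*$ by $h$. Subtracting the case $h=0$ completes the proof. ∎

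### A.6 Proof of Theorem 2

Let $\hat h=N(\hat\theta_n-\theta_0)$. By Lemma 2(b) and Section A.5, $\Phi(\hat h)\ge\max\Phi-n^{-c}$ with probability tending to one. The function $\Phi$ is continuous, and by Proposition 1 it tends to $-\infty$ at infinity. This gives the first claim.

If $\mathcal M=\{0\}$, then $\Phi(h)=-h^T\tilde Ih/2$ by Proposition 1(ii). This gives the second claim. ∎

### A.7 Proof of Theorem 3

We may take $\alpha_0=(-\gamma_0,0,\gamma_0)$. Then $\mathcal M=\mathbb Z(1,-2,1)$. Let $h^\circ$ have $\beta$-part zero and $\alpha$-part $(\pi_3,0,-\pi_1)$.

Consider any sequence of designs satisfying Condition 2 along which $\epsilon\to0$ and $\delta_j/\epsilon\to\pi_j$ uniformly, for $j=1,3$. We show that eventually $\Phi(h^\circ)>0$. Since the sequence is arbitrary, this gives the existence of $\epsilon_0$.

Call a function of $s$ *tame* if it is bounded by $C\exp\{C(1+|s|)^r\}$ uniformly along the sequence. Ratios of fixed translates of $f_0$ are tame, and a tame function times $\Sigma$ is integrable. Together with $g_0\ge f_0/2$, this justifies dominated convergence in what follows.

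*Step 1: the information is small.* The function $e(z)=\dot f_0(z+\gamma_0)-\dot f_0(z-\gamma_0)$ is even. Put $v=\epsilon\pi_1\pi_3e/f_0^{1/2}$. Then

$$g_0\,h^{\circ T}\dot l=-\epsilon\pi_1\pi_3e+o(\epsilon),\qquad g_0\,Av=\epsilon\pi_1\pi_3e+o(\epsilon).$$

Hence

$$h^{\circ T}\tilde Ih^\circ\le P(h^{\circ T}\dot l+Av)^2=o(\epsilon^2).\tag{A.15}$$

*Step 2: an approximate solution.* Let $h$ be $0$ or $h^\circ$. For fields constructed from the noise, put

$$\langle D,D'\rangle=\int_0^\infty ED_t(0)D'_t(0)\,dt,\qquad\mathcal J^h(D)=\int_0^\infty E\int_0^1D_t\,dW_t\,dt-\tfrac12\langle D,K^hD\rangle.$$

By (A.4), $\mathbb D$ maximizes $\mathcal J^h$ over admissible stationary fields. The maximum is $\mathcal E(h)$.

Write $K^h=\mathsf k+\epsilon V$, where $\mathsf k$ consists of the terms $j=l$ in (2). The number $\mathsf k_s$ is the variance of $W_s$. It does not depend on $h$, and it tends to 2. The functions $\mathsf k_s^{\pm1}$ and the coefficients of $V$ are tame.

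Let $\mathcal J_0$ be $\mathcal J^h$ with $K^h$ replaced by $\mathsf k$ in the quadratic term. The field $D[v]_s=\mathcal I_s(W_s/\mathsf k_s,v_s/\mathsf k_s)$ maximizes $\mathcal J_0(D)+\langle v,D\rangle$. Set

$$D^0=D[0],\qquad D^{i+1}=D[-\epsilon VD^i].$$

By (A.5), $E(D_s^0)^2$, $\epsilon^{-2}E(D^1_s-D_s^0)^2$ and $\epsilon^{-4}E(D_s^2-D_s^1)^2$ are bounded by tame multiples of $\Sigma(s)$. We claim that

$$\mathcal E(h^\circ)\ge\mathcal J^{h^\circ}(D^1),\qquad\mathcal E(0)\le\mathcal J^0(D^1)+O(\epsilon^4),\tag{A.16}$$

where each $D^1$ is computed at the corresponding $h$. The first inequality is immediate.

For the second, we need $\langle v,Kv\rangle\ge c\epsilon^2\langle v,v\rangle$. If $r<0$, this holds because $K=2+O(\epsilon)$. If $r>0$, consider $z=\pm(t+\gamma_0)$ with $t>0$. At both points $g_0\le f_0(t)$. The same three values of $v$ occur in $Av$, with $\delta_1$ and $\delta_3$ interchanged. Jensen's inequality and $X^2+Y^2\ge(X-Y)^2/2$ give

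$$P(Av)^2\ge\tfrac12(E\delta_1-E\delta_3)^2\int_0^\infty\Big[v(t)-\Big\{\frac{f_0(t+2\gamma_0)}{f_0(t)}\Big\}^{1/2}v(t+2\gamma_0)\Big]^2dt.$$

The ratio in braces has supremum less than one, and $\pi_1\neq\pi_3$. This gives the required bound.

For admissible $D'$ and $\Delta=D'-D^{i+1}$, inequality (A.4) yields

$$\mathcal J^0(D')-\mathcal J^0(D^{i+1})\le-\epsilon\langle\Delta,V(D^{i+1}-D^i)\rangle-\tfrac12\langle\Delta,K\Delta\rangle.$$

With $i=0$ and $D'=D^2$, the right side is at most $C\epsilon^4$. With $i=1$ and $D'=\mathbb D$, it is at most $C\epsilon^3\|\Delta\|-c\epsilon^2\|\Delta\|^2\le C\epsilon^4$. This proves (A.16).

*Step 3: second-order expansion.* Put $v=-VD^0$. The maximum of $\mathcal J_0(D)+\tau\epsilon\langle v,D\rangle$ is convex in $\tau$, with derivative $\epsilon\langle v,D[\tau\epsilon v]\rangle$. Expanding $\langle D^1,VD^1\rangle$ about $D^0$ therefore gives

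$$\mathcal J^h(D^1)=\mathcal J_0(D^0)-\frac\epsilon2\langle D^0,VD^0\rangle+\epsilon\int_0^1\langle v,D[\tau\epsilon v]-D^0\rangle\,d\tau+O(\epsilon^3).\tag{A.17}$$

The first term depends only on the law of each $W_s$ separately, so it does not depend on $h$.

The convex minorant of Brownian motion plus a parabola is piecewise linear and touches the path only at its vertices (Groeneboom, 1989). Let $(u_-,u_+)$ be the linear piece containing $0$ at site $s$. Let $\Pi_s$ denote averaging over the linear pieces. As in finite dimensions (Meyer and Woodroofe, 2000), $\Pi_s$ is the derivative of isotonic regression:

$$\frac{D[\epsilon v]_s(0)-D^0_s(0)}{\epsilon}-\frac{\Pi_sv_s(0)}{\mathsf k_s}\to0\quad\text{in probability}.\tag{A.18}$$

To see this, let $(u_-',u_+')$ be the perturbed piece. By the max–min formula, the difference quotient lies between the averages of $v_s/\mathsf k_s$ over $(u_-,u_+')$ and $(u_-',u_+)$. The perturbation of the path is $O_p(\epsilon)(1+|u|)$ uniformly in $u$. So $u_\pm'-u_\pm\to0$ in probability, and (A.18) follows.

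For the one-site problem with $\mathsf k_s=2$, define the even functions

$$\mathcal R_s(u)=\tfrac12E\frac{1(u_-<u<u_+)}{u_+-u_-},\qquad\mathcal C_s(u)=E\,D_s^0(0)D_s^0(u).$$

By (A.18), $\mathcal R_s$ is the mean gradient of $D_s^0(0)$. Hence $\mathcal R_s\in L_2$, and the first Wiener chaos of $D_s^0(0)$ is $\int\mathcal R_s\,dW_s$.

In the limit, $V$ links $t$ only to $s=t\pm\gamma_0$. It acts on $D_s$ through a measure $V_{ts}$ on the time shifts. By (2), this measure has two atoms at distance $|h_1-2h_2+h_3|$. Their masses are $\pi_1\varpi_{ts}$ and $\pi_3\varpi_{ts}$, where

$$\varpi_{ts}=\{f_0(t)/f_0(s)\}^{1/2}+\{f_0(s)/f_0(t)\}^{1/2}.$$

For a function $F$, write $V_{ts}[F]=\iint F(u-u')V_{ts}(du)V_{ts}(du')$.

The cross-covariance of $dW_t$ and $dW_s$ is $\epsilon\{V_{ts}+o(1)\}$. Chaoses of order at least two therefore contribute $O(\epsilon^2)$ to the covariance of $D_t^0$ and $D_s^0$. The first chaos gives

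$$\epsilon^{-1}\langle D^0,VD^0\rangle\to\int_0^\infty\sum_{s=t\pm\gamma_0}V_{ts}[\mathcal R_t*\mathcal R_s]\,dt.$$

The three motions $W_t,W_{t\pm\gamma_0}$ become independent in the limit. The quotient in (A.18) is bounded in $L_2$ by (A.5), and $v_t(0)$ has bounded fourth moment. So their product is uniformly integrable, and

$$(\tau\epsilon)^{-1}\langle v,D[\tau\epsilon v]-D^0\rangle\to\int_0^\infty\sum_{s=t\pm\gamma_0}V_{ts}[\mathcal R_t*\mathcal C_s]\,dt.$$

Put $\Xi_{ts}=\mathcal R_t*(\mathcal R_s-\mathcal C_s)$. Then (A.17) becomes

$$\mathcal J^h(D^1)=\mathcal J_0(D^0)-\frac{\epsilon^2}2\int_0^\infty\sum_{s=t\pm\gamma_0}V_{ts}[\Xi_{ts}]\,dt+o(\epsilon^2).$$

Only the cross term between the two atoms depends on $h$. By (A.16),

$$\liminf\frac{\mathcal E(h^\circ)-\mathcal E(0)}{\epsilon^2}\ge\pi_1\pi_3\int_0^\infty\sum_{s=t\pm\gamma_0}\varpi_{ts}^2\{\Xi_{ts}(0)-\Xi_{ts}(\pi_3-\pi_1)\}\,dt.\tag{A.19}$$

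*Step 4: the sign.* For a test function $e$, the Gaussian Poincaré inequality and (A.18) give

$$\iint e(u)e(u')\mathcal C_s(u-u')=\operatorname{var}\int eD_s^0\le\tfrac12E\|\Pi_se\|^2=\iint e(u)e(u')\mathcal R_s(u-u').$$

The last equality holds because $\Pi_s$ is an orthogonal projection. So $\mathcal C_s$ has a spectral density, and the Fourier transforms satisfy $0\le\widehat{\mathcal C}_s\le\widehat{\mathcal R}_s$.

If the two transforms were equal almost everywhere, the Poincaré inequality would be an equality for every $e$. Then $D_s^0$ would be Gaussian. This is impossible, since its marginal is a nonzero multiple of Chernoff's law, whose tails decay like $\exp(-c|u|^3)$ (Groeneboom, 1989).

If $0$ and $u$ lie in the same linear piece, then $|D_s^0(u)-D_s^0(0)|=|\sigma_su|$. Hence $\mathcal R_s$ decays faster than exponentially. Its transform is analytic and equals $1/2$ at zero, so it is positive almost everywhere. It follows that, for every $u\ne0$,

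$$\Xi_{ts}(0)-\Xi_{ts}(u)=\frac1{2\pi}\int(1-\cos u\xi)\,\widehat{\mathcal R}_t(\xi)\{\widehat{\mathcal R}_s(\xi)-\widehat{\mathcal C}_s(\xi)\}\,d\xi>0.$$

Together, (A.15) and (A.19) show that eventually $\Phi(h^\circ)>0$.

*Step 5: conclusion.* Fix a design for which $\max\Phi>0$. On the hyperplane $h_1-2h_2+h_3=0$, Proposition 1(ii) gives $\Phi(h)=-h^T\tilde Ih/2\le0$. So the compact set $\arg\max\Phi$ lies at positive distance from this hyperplane, and Theorem 2 gives $c_1$ and $c_2$.

By Lemma 2(b), the restricted and unrestricted maximizers both have $\|h\|\le\ell$ with probability tending to one. The uniform expansion of Section A.5 then gives the limit of the likelihood ratio. ∎

### A.8 Proof of Theorem 4

For almost every $t$ there is $C$ such that $|2t-\gamma|\ge C^{-1}(1+\|\gamma\|)^{-C}$ for all $\gamma\in\Gamma$. Such a point belongs to $\mathcal T$ for all large $n$.

By Theorem 2, we can choose $\nu$ so small that $\|\hat h\|\le\lambda^{-50}$ with probability tending to one. Apply Step 1 of Section A.5 with $h^*=0$, so that $a=0$. By (A.11), $\int_{-1}^1(D_t-\mathbb D_t)^2\to0$ in probability.

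Both $D_t(u)+\sigma_tu$ and $\mathbb D_t(u)+\sigma_tu$ are monotone. By stationarity, the second is almost surely continuous at $0$. Hence $D_t(0)-\mathbb D_t(0)\to0$ in probability, which is the claim. ∎

## References

Balabdaoui, F. and Doss, C. R. (2018) Inference for a two-component mixture of symmetric distributions under log-concavity. *Bernoulli*, **24**, 1053–1071.

Balabdaoui, F. and Groeneboom, P. (2020) Profile least squares estimators in the monotone single index model. arXiv:2001.05454.

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006) Semiparametric estimation of a two-component mixture model. *Ann. Statist.*, **34**, 1204–1232.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005) Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, **9**, 323–375.

Butucea, C. and Vandekerkhove, P. (2014) Semiparametric mixtures of symmetric distributions. *Scand. J. Statist.*, **41**, 227–239.

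Combes, J.-M. and Thomas, L. (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, **34**, 251–270.

Groeneboom, P. (1989) Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields*, **81**, 79–109.

Groeneboom, P. and Jongbloed, G. (2025) Nonparametric estimation in uniform deconvolution and interval censoring. arXiv:2504.14555.

Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008) Current status data with competing risks: limiting distribution of the MLE. *Ann. Statist.*, **36**, 1064–1089.

Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007) Inference for mixtures of symmetric distributions. *Ann. Statist.*, **35**, 224–251.

Laha, N. (2021) Adaptive estimation in symmetric location model under log-concavity constraint. arXiv:2105.04287.

Lander, E. S. and Botstein, D. (1989) Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, **121**, 185–199.

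Lions, J.-L. and Stampacchia, G. (1967) Variational inequalities. *Comm. Pure Appl. Math.*, **20**, 493–519.

Meyer, M. and Woodroofe, M. (2000) On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, **28**, 1083–1104.

Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999) Current status regression. *Math. Methods Statist.*, **8**, 407–425.

Pollard, D. (2002) *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Pu, X. and Arias-Castro, E. (2017) Semiparametric estimation of symmetric mixture models with monotone and log-concave densities. arXiv:1702.08897.

SMR (2018) *Semiparametric mixture regression under a symmetric unimodal error distribution*. Manuscript dated June 28, 2018.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. Springer, New York.
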